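# Fictitious Play and the Parallel Complexity of Large-Scale Black-Box Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many rounds of parallel function evaluations are needed to find an approximate equilibrium of a black-box objective with $n$ variables, each taking at most $m$ values and able to change the objective by at most 1. The variables are viewed as players with identical payoffs, and accuracy $\varepsilon$ means expected average regret at most $\varepsilon$.

In the first part of the paper we show that, for fixed $\varepsilon$, unmodified sampled fictitious play attains this accuracy at a randomly selected iteration among the first $O(\sqrt{nm\ln(nm)})$, with a sample size independent of $n$. For $\varepsilon\ge\sqrt{m/n}$, a variant with fading memory and sample reuse needs $O(\sqrt{nm}/\varepsilon)$ rounds.

In the second part we prove lower bounds for all randomized algorithms. With a sufficiently large polynomial number of evaluations per round and $\sqrt{m/n}\le\varepsilon\le(\ln n)^{-3}$, the optimal number of rounds is $\sqrt{nm}/\varepsilon$ up to logarithmic factors. It rises to $n/\varepsilon$, the cost of coordinate search, if the output must be pure or if the largest regret must be small. For small fixed $\varepsilon$ and $\ln^3 n\le m\le n$, the lower bounds persist with a loss of $O(\varepsilon)$ in the exponent.

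## 1 Introduction

We consider the problem

$$\max\{u(y): y\in\mathcal Y^1\times\dots\times\mathcal Y^n\},\tag{1}$$

where each $\mathcal Y^i$ has at most $m$ elements and $u$ is available only through expensive function calls. We scale $u$ so that no single variable can change it by more than 1, and assume nothing else about it. When many calls can be made at once, running time is governed by the number of successive *rounds* of calls.

Lambert, Epelman and Smith (2005) proposed treating the variables of (1) as players with common payoff $u$ and running a sampled version of the fictitious play of Brown (1951). Extending a theorem of Monderer and Shapley (1996), they proved convergence to the set of equilibria when the sample size grows fast enough. They also suggested a reason to prefer this method to coordinate search: all $n$ players are updated in the time that coordinate search spends on one. Their analysis does not measure this advantage, since it bounds the interference among simultaneous updates by a term proportional to $3^n$.

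We determine the size of the advantage. A player's *regret* is the most that the player can gain by a unilateral change. The sum of the regrets is the quantity that drives the convergence proof of Lambert, Epelman and Smith.

In the first part of the paper we show that their algorithm brings the average regret below any fixed level in about $\sqrt{nm}$ iterations, and we give a variant with better dependence on the accuracy. In the second part we prove lower bounds for all algorithms. For a sufficiently large polynomial number of calls per round and $\sqrt{m/n}\le\varepsilon\le(\ln n)^{-3}$, the two parts give the following table, where $\tilde\Theta$ hides powers of $\ln n$.

| Required output | Optimal number of rounds | Attained by |
|---|---|---|
| Mixed, average regret $\le\varepsilon$ | $\tilde\Theta(\sqrt{nm}/\varepsilon)$ | Sampled fictitious play with sample reuse |
| Pure, average regret $\le\varepsilon$ | $\tilde\Theta(n/\varepsilon)$ | Coordinate search |
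| Mixed, largest regret $\le\varepsilon$ | $\tilde\Theta(n/\varepsilon)$ | Coordinate search |

In this range, then, fictitious play saves a factor of about $\sqrt{n/m}$, and no method saves more. Mixed strategies are necessary for the saving.

The closest upper bounds known to us concern policy gradient methods. Cen, Chen and Chi (2022) control the interference among players by an information divergence between product distributions; see also Alatur, Barakat and He (2024). We borrow this idea. Their bound for the largest regret is $\tilde O(\min\{\sqrt n,\Phi\}\Phi/\varepsilon^4)$ iterations, where $\Phi$ is the range of the objective. Here $\Phi$ can equal $n$, so that bound is of order $n^{3/2}$. Among results on fictitious play itself, Swenson, Kar and Xavier (2017) prove asymptotic convergence of a single-sample variant. Panageas et al. (2023) and Anagnostides et al. (2026) construct games in which it is extremely slow at high accuracy.

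On the side of lower bounds, Babichenko and Rubinstein (2020) show that exact equilibria of potential games, even mixed ones, require exponentially many queries. Local search in rounds is studied by Brânzei and Li (2022) and by Brânzei, Panageas and Paparas (2026). Zhou et al. (2025) show that parallelism does not accelerate the search for stationary points of smooth functions in high dimension. Like them, we use a hidden chain that is revealed link by link, a method of Nemirovski (1994) developed for nonconvex functions by Carmon et al. (2020). Our chain must give regret to many players at once while no player has large influence. We achieve this by folding it into a binary tree.

Section 2 describes the model. Section 3 contains the upper bounds and Section 4 the lower bounds. Section 5 combines them and draws consequences for objective values and for learning from payoffs. Standard estimates are proved in the appendix.

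## 2 Games with Identical Payoffs and Parallel Algorithms

Let $\mathcal Y=\mathcal Y^1\times\dots\times\mathcal Y^n$, with $|\mathcal Y^i|\le m$ and $m\ge2$. Let $\Delta$ be the set of profiles $f=(f^1,\dots,f^n)$ of mixed strategies. We write $Y\sim f$ when the $Y^i$ are independent with distributions $f^i$, and set $u(f)=E\,u(Y)$. Throughout, $0<\varepsilon<1$ and

$$|u(a,y^{-i})-u(y)|\le1\qquad\text{for all } i,\ a\in\mathcal Y^i,\ y\in\mathcal Y.\tag{2}$$

In particular, $\max u-\min u\le n$. Define

$$r^i(f)=\max_a u(a,f^{-i})-u(f),\qquad r(f)=\frac1n\sum_i r^i(f).$$

The *loss* of a reply $b^i$ to $f$ is $\max_a u(a,f^{-i})-u(b^i,f^{-i})$. For $b\in\Delta$, we denote the average of these losses over the players by $e(b,f)$.

In one *round*, a randomized algorithm chooses at most $Q$ points of $\mathcal Y$ and learns their exact values. After $T$ rounds it outputs some $f\in\Delta$. Other computation is free. We define three complexities.

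- $T_{\rm mix}$ is the least $T$ for which an algorithm can guarantee $E\,r(f)\le\varepsilon$ on every problem satisfying (2).
- $T_{\rm pure}$ is the same quantity when $f$ must be pure.
- $T_{\max}$ allows mixed output but requires $E\max_i r^i(f)\le\varepsilon$.

**Proposition 1** *If $Q\ge nm$, all three quantities are at most $n/\varepsilon+1$.*

We measure distances in $\Delta$ by the Hellinger-type metric

$$h(f,g)=\Big(\sum_{i,a}\big(\sqrt{f^i(a)}-\sqrt{g^i(a)}\big)^2\Big)^{1/2}.$$

**Proposition 2**

*(a) The total variation distance between the product distributions $f$ and $g$ is at most $h(f,g)$.*

*(b) Let $a^*$ be a best reply of player $i$ to $f$. Suppose the player maximizes a random estimate $\hat u(a)$, and put*

$$\xi_a=\hat u(a)-\hat u(a^*)-\big(u(a,f^{-i})-u(a^*,f^{-i})\big).$$

*If $E\xi_a^2\le s$ for all $a$, the expected loss is at most $\sqrt{ms}$. If $\hat u(a)$ is the mean of $u(a,Y^{-i})$ over $k$ independent samples $Y\sim f$, the same for every $a$, the expected loss is at most $\sqrt{2\ln m/k}$.*

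*(c) If $X$ is a sum of independent Bernoulli variables and $A,t>0$, then*

$$P\{|\min(X,A)-\min(EX,A)|>t\}\le2\exp\big(-t^2/(2A+t)\big).$$

## 3 Parallel Running Time of Sampled Fictitious Play

We begin by bounding the interference in one simultaneous update. Terms of the form $0/0$ are read as 0.

**Lemma 3** *Let $f,b\in\Delta$, $0<\gamma\le1$, $f'=(1-\gamma)f+\gamma b$, and $S=\sum_{i,a}b^i(a)/f'^i(a)$. Then $h(f,f')\le\gamma\sqrt{2S}$ and*

$$\frac{u(f')-u(f)}n\ge\gamma\big(r(f)-e(b,f)\big)-3\gamma^2\sqrt S.\tag{3}$$

**Proof:** For $0<s\le\gamma$ put $g_s=(1-s)f+sb$. Componentwise, $g_s\ge(s/\gamma)f'$, and therefore

$$(\sqrt f-\sqrt{g_s})^2\le\frac{s^2(b-f)^2}{f+g_s}\le s^2\Big(\frac{b^2}{g_s}+f\Big)\le\gamma^2\Big(\frac b{f'}+f\Big).$$

Summing, and using $S\ge n$, gives $h(f,g_s)\le\gamma\sqrt{2S}$.

Let $\psi(y)=\sum_i[u(b^i,y^{-i})-u(f^i,y^{-i})]$, so that $|\psi|\le n$. By multilinearity,

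$$\frac d{ds}u(g_s)=E_{Y\sim g_s}\psi(Y).$$

At $s=0$ this equals $n(r(f)-e(b,f))$. By Proposition 2(a), it differs from that value by at most $2n\gamma\sqrt{2S}\le3n\gamma\sqrt S$ on $[0,\gamma]$. Integration gives (3). ■

### 3.1 The Original Algorithm

The algorithm of Lambert, Epelman and Smith (2005) is as follows.

**Sampled Fictitious Play Algorithm**

**Initialization:** Choose any $y_1\in\mathcal Y$.

**Iteration $t\ge1$:** Let $f_t=\frac1t\sum_{s\le t}y_s\in\Delta$. Draw $k_t$ independent samples $Y\sim f_t$. For each $i$, let $y^i_{t+1}$ maximize the sample mean of $u(\cdot,Y^{-i})$, with ties broken arbitrarily.

An iteration is one round of at most $nmk_t$ evaluations. A single step can have a large value of $S$, because players may choose strategies that they have rarely used. The next proof shows that this cannot happen often.

**Theorem 4** *Let $(y_t)$ be any path in $\mathcal Y$, with beliefs $f_t$, and let $e_t=e(y_{t+1},f_t)$. For all integers $1\le T\le T'$,*

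$$\sum_{t=T}^{T'}\frac{r(f_t)-e_t}{t+1}\le1+\frac{3\sqrt{nm(2+\ln T)}}T.\tag{4}$$

*Consequently, sampled fictitious play with $k_t\ge8\varepsilon^{-2}\ln m$ satisfies $E\,r(f_\tau)\le\varepsilon$ for an independent random index $\tau$ whose distribution depends only on $n,m,\varepsilon$, and*

$$\tau=O\big(e^{4/\varepsilon}\sqrt{nm\ln(nm)}\big).$$

**Proof:** Let $c_t^i$ be the number of times player $i$ has used $y^i_{t+1}$ up to and including time $t+1$. Lemma 3 applies with $\gamma=1/(t+1)$ and $S_t=(t+1)\sum_i1/c^i_t$.

For fixed $i$, each value $c$ occurs at most $m$ times in the sequence $(c^i_t)$, and only when $t+1\ge c$. Hence

$$\sum_{t\ge T}\frac{S_t}{(t+1)^2}\le nm\sum_{c\ge1}\frac1{c\max(c,T)}\le\frac{nm(2+\ln T)}T.$$

Since $\sum_{t\ge T}(t+1)^{-2}\le1/T$, the Cauchy–Schwarz inequality gives

$$\sum_{t\ge T}\frac{\sqrt{S_t}}{(t+1)^2}\le\frac{\sqrt{nm(2+\ln T)}}T.$$

Summing (3), and recalling that the range of $u$ is at most $n$, proves (4).

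Now let $T$ be the least positive integer with $T^2\ge9nm(2+\ln T)$, and let $T'=\lceil e^{4/\varepsilon}(T+1)\rceil$. Choose $\tau=t\in\{T,\dots,T'\}$ with probability proportional to $1/(t+1)$. These weights sum to at least $4/\varepsilon$, and the right side of (4) is at most 2. Proposition 2(b) gives $Ee_t\le\varepsilon/2$. Thus $E\,r(f_\tau)\le\varepsilon/2+\varepsilon/2$. ■

### 3.2 Fading Memory and Sample Reuse

The factor $e^{4/\varepsilon}$ comes from the step size $1/(t+1)$. It disappears under fading memory, a standard modification (see, for example, Marden, Arslan and Shamma, 2009). In this subsection,

$$\gamma=\frac\varepsilon{20\sqrt{nm}},\qquad T=\Big\lceil\frac4{\gamma\varepsilon}\Big\rceil\le\frac{81\sqrt{nm}}{\varepsilon^2}.$$

**Lemma 5** *Let $f_0$ be uniform and $f_{t+1}=(1-\gamma)f_t+\gamma b_t$, for arbitrary $b_t\in\Delta$. Then*

$$\frac1T\sum_{t<T}\big(r(f_t)-e(b_t,f_t)\big)\le\frac\varepsilon2,\qquad\sum_{t<T}h(f_t,f_{t+1})\le\frac{\varepsilon T}{10}.$$

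**Proof:** Componentwise,

$$\frac{\gamma b_t}{f_{t+1}}\le-\ln\Big(1-\frac{\gamma b_t}{f_{t+1}}\Big)=\ln\frac{f_{t+1}}{(1-\gamma)f_t}\le\ln\frac{f_{t+1}}{f_t}+2\gamma.$$

Sum over $t$, $i$ and $a$. The logarithms telescope, and their total is nonpositive because the uniform distribution maximizes $\sum_a\ln f^i(a)$. The quantities $S_t$ of Lemma 3 therefore satisfy $\sum_{t<T}S_t\le2nmT$, and so $\sum_{t<T}\sqrt{S_t}\le T\sqrt{2nm}$.

Lemma 3 now bounds the first expression by $1/(\gamma T)+3\gamma\sqrt{2nm}\le\varepsilon/2$. It bounds the second by $2\gamma T\sqrt{nm}=\varepsilon T/10$. ■

By the second inequality, the beliefs typically remain statistically close for about $1/\varepsilon$ iterations. One round of evaluations can serve all of these iterations if the samples are reweighted. Carmon et al. (2023) use such reweighting in parallel convex optimization.

**Sampled Fictitious Play Algorithm with Sample Reuse**

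**Initialization:** Let $t=0$ and let $f_0$ be uniform. Put $J=\lceil5\sqrt{n/m}\rceil$ and $k=\lceil32m/\varepsilon^2\rceil$.

**Round:** Set $g=f_t$. Draw $J$ independent batches of $k$ independent samples $Y\sim g$, and evaluate $u(a,Y^{-i})$ for all samples, all $i$ and all $a$. While an unused batch remains, $h(f_t,g)\le1/3$ and $t<T$, do the following.

1. Put $\rho(Y)=\prod_jf_t^j(Y^j)/g^j(Y^j)$. For each $i$, let $a^i$ maximize the mean of $\rho(Y)u(\cdot,Y^{-i})$ over the next batch.
2. Let $b^i_t$ put weight $1-\varepsilon/4$ on $a^i$ and weight $\varepsilon/4$ on the uniform distribution.
3. Set $f_{t+1}=(1-\gamma)f_t+\gamma b_t$ and increase $t$ by 1.

Discard any unused batches.

**Termination:** When $t=T$, output $f_\tau$ with $\tau$ uniform on $\{0,\dots,T-1\}$.

**Theorem 6** *If $\varepsilon\ge\sqrt{m/n}$, this algorithm achieves $E\,r(f_\tau)\le\varepsilon$ in at most $43\sqrt{nm}/\varepsilon$ rounds, each of at most $200n^3$ evaluations.*

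**Proof:** Every component of every $f_t$ is at least $\varepsilon/(4m)$. Whenever a batch is used,

$$f_t\le g+(J-1)\gamma\le g+\frac\varepsilon{4m}\le2g.$$

It follows that $(f_t-g)^2/g\le6(\sqrt{f_t}-\sqrt g)^2$ componentwise, and hence

$$E_{Y\sim g}\,\rho(Y)^2=\prod_i\Big(1+\sum_a\frac{(f_t^i(a)-g^i(a))^2}{g^i(a)}\Big)\le e^{6h(f_t,g)^2}\le2.$$

Conditional on the batches used earlier, the current batch consists of independent samples from $g$. The variables $\xi_a$ of Proposition 2(b) thus have mean 0 and, by (2), variance at most $2/k$. The expected loss of $a^i$ is at most $\sqrt{2m/k}\le\varepsilon/4$. Therefore $E\,e(b_t,f_t)\le\varepsilon/2$, and Lemma 5 gives $E\,r(f_\tau)\le\varepsilon$.

Every round but the last either performs $J$ iterations or moves the beliefs by more than $1/3$ in the metric $h$. By Lemma 5, the number of rounds is at most

$$1+\frac TJ+\frac{3\varepsilon T}{10}\le1+\frac{17m}{\varepsilon^2}+\frac{25\sqrt{nm}}\varepsilon\le\frac{43\sqrt{nm}}\varepsilon.$$

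A round uses at most $Jknm\le6\sqrt{n/m}\cdot33n\cdot nm\le200n^3$ evaluations. ■

## 4 Limits of Parallel Search

The following theorem applies to every algorithm in the model of Section 2.

**Theorem 7** *There are absolute constants $C$ and $n_0$ with the following property. Let $n\ge n_0$, $2\le m\le n$, $Q\ge1$, and suppose $L=\ln(nQ/\varepsilon)\le n^{1/20}$. Put $\theta=C\varepsilon$ if $m\ge CL^2$, and $\theta=CL^2\varepsilon$ otherwise. If $\theta\le1/2$, then*

$$T_{\rm mix}\ge\Big(\frac{\sqrt{nm}}{\varepsilon L^6}\Big)^{1-\theta},\qquad T_{\rm pure}\ge\Big(\frac n{\varepsilon L^6}\Big)^{1-\theta}.$$

*If $C\varepsilon\le1/2$, then, even for $m=2$,*

$$T_{\max}\ge\Big(\frac n{\varepsilon L^6}\Big)^{1-C\varepsilon}.$$

The hard objective contains a secret key for every node of a binary tree. A round reveals at most one new key, and substantial regret remains until the key of the root is found. A node is completed by moving enough players onto the strategies in its key. Its subtree then ceases to matter, so the subtree's strategies can be used again.

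The number of players needed to complete a leaf must exceed the random fluctuation in the number using a strategy. There is no such fluctuation in a pure profile, whereas mixing can create fluctuations of about $\sqrt{n/m}$. This accounts for the difference between the first two bounds.

### 4.1 A Chain Folded into a Tree

Fix integers $D\ge0$ and $d,q\ge1$, and reals $0<\lambda\le1/23$ and $R\ge10$. Set $H_{-1}=0$ and, for $\ell\ge0$,

$$R_\ell=R+H_{\ell-1},\qquad M_\ell=2H_{\ell-1}+17\lambda R_\ell,\qquad H_\ell=M_\ell+6\lambda R_\ell.$$

With $\kappa=2+23\lambda\le3$ we have $H_\ell=\kappa H_{\ell-1}+23\lambda R$. Hence

$$H_\ell\le R_{\ell+1}\le3R_\ell,\qquad R_D=R+23\lambda R\,\frac{\kappa^D-1}{\kappa-1}.\tag{5}$$

Take a complete binary tree with leaves at level 0 and root at level $D$. Number its $V=2^{D+1}-1$ nodes in post-order: left subtree, right subtree, then the node itself. The root is node $V$. The left and right children of $v$ are denoted by $v'$ and $v''$.

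Each node has a *score* $z_v\in[-10,7]$. Let $\alpha(z)$ equal 1 for $z\le2$ and 0 for $z\ge3$. Let $\beta(z)$ equal 0 for $z\le4$ and 1 for $z\ge5$. Both are linear in between. For a node $v$ at level $\ell$, put $P_v=\lambda R_\ell(z_v+10)$ and define recursively

$$I_v=\begin{cases}P_v&\text{if $v$ is a leaf},\\ G_{v'}+\beta(z_{v'})\big[G_{v''}+\beta(z_{v''})P_v\big]&\text{otherwise},\end{cases}$$

$$G_v=\alpha(z_v)I_v+(1-\alpha(z_v))M_\ell+\lambda R_\ell(z_v-1)_+.\tag{6}$$

By induction, $0\le I_v\le M_\ell$ and $0\le G_v\le H_\ell$. The coefficient $\omega_v\in[0,1]$ of $G_v$ in $G_V$ is given by

$$\omega_V=1,\qquad\omega_{v'}=\omega_v\alpha(z_v),\qquad\omega_{v''}=\omega_v\alpha(z_v)\beta(z_{v'}).$$

Divide the nodes into $2D+1$ *classes*. The root forms one class, and each lower level has a class of left children and a class of right children. Each class owns $d$ *slots*, and each slot contains $q$ pairs $\{a,\tilde a\}$ of *options*, all distinct. For an option $a$ belonging to a class at level $\ell$, write $R_a=R_\ell$. The *key* $s_v$ of node $v$ consists of one option from each slot of its class.

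Let $[t]=\max(-10,\min(t,7))$. For a real vector $w$ indexed by the options, define

$$z_v(w)=\frac1d\sum_{a\in s_v}[w_a],\qquad F(w)=d\,G_V(z(w))-\lambda\sum_aR_a(-10-w_a)_+.\tag{7}$$

We call the subtracted term the *penalty*. Let $F_j$ be defined like $F$, but with the scores of all nodes $v>j$ replaced by 0. It depends only on the keys $s_1,\dots,s_j$.

Given a reference vector $\bar w$, put $\bar z=z(\bar w)$ and

$$\mathcal B=\{w:|\min(w_a,9)-\min(\bar w_a,9)|\le1/2\text{ for all }a\}.$$

This set is a product of intervals, and $|z_v-\bar z_v|\le1/2$ on it. A node $v$ is *live* if $\omega_v>0$ somewhere in $\mathcal B$. An option $a$ is *sensitive* if $\bar w_a\le-9$, or if $\bar w_a\le8$ and $a$ belongs to the key of a live node. All other options are *free*.

**Lemma 8** *For every choice of keys and every $\bar w$, the following hold.*

*(a) Each class has at most one live node. On $\mathcal B$, the function $F$ does not depend on the coordinates of free options.*

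*(b) Everywhere, $F$ is nondecreasing in each $w_a$, with slope at most $9R_a$.*

*(c) Suppose $\bar z_V\le6$, or $\bar w_a\le-21/2$ for some $a$. Then there is a sensitive option $a^*$ such that $F$ has slope at least $\lambda R_{a^*}$ in $w_{a^*}$ throughout $\mathcal B$.*

*(d) If $j\ge1$ and $z_v(w)\le1$ for all $v\ge j$, then $F(w)=F_j(w)$.*

**Proof:** Fix a class at level $\ell$. Expanding the recursion down to that level gives

$$G_V=G^\circ+\sum_{v\text{ in the class}}\omega_v\big(G_v+\beta(z_v)B_v\big),\tag{8}$$

where $G^\circ$, $\omega_v$ and $B_v$ involve no score of the class. Here $B_V=0$. For a node with parent $p$, we have $B_v=P_p$ if $v=p''$, and $B_v=G_{p''}+\beta(z_{p''})P_p$ if $v=p'$.

Among the scores of the class, the bracket in (8) involves only $z_v$. Its derivative, where it exists, is

$$-\alpha'(z_v)(M_\ell-I_v)+\alpha(z_v)\frac{\partial I_v}{\partial z_v}+\lambda R_\ell\mathbf 1\{z_v>1\}+\beta'(z_v)B_v.\tag{9}$$

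All four terms are nonnegative. By (5), their sum is at most

$$M_\ell+2\lambda R_\ell+H_\ell+17\lambda R_{\ell+1}\le2H_\ell+R_{\ell+1}\le9R_\ell.$$

(a) Call a node *open* if it is live and $\bar z_v<7/2$. The parent of a live node is open. If $v''$ is live, then $\bar z_{v'}>7/2$, so $v'$ is not open. By induction from the root, every level has at most one open node. The live nodes on the next level are among its two children, which lie in different classes.

A free option incurs no penalty on $\mathcal B$. Moreover, either $[w_a]=7$ throughout $\mathcal B$, or the option belongs to no live key. The second assertion follows from (8).

(b) Changing $w_a$ changes scores in only one class. By (a), applied with $\bar w=w$, at most one coefficient $\omega_v$ in (8) is nonzero. So the slope lies in $[0,9R_a]$ when $-10<w_a<7$. It equals $\lambda R_a$ below this interval and 0 above it.

(c) If $\bar w_a\le-21/2$, take $a^*=a$; the penalty supplies the slope. Otherwise descend from the root, maintaining the conditions $\bar z_v\le6$ and $\omega_v\equiv1$ on $\mathcal B$. At each node, apply the first rule that fits.

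1. If $\bar z_v\ge3/2$, stop. Otherwise $\alpha(z_v)\equiv1$ on $\mathcal B$.
2. If $v$ is a leaf, stop.
3. If $\bar z_{v'}\le6$, move to $v'$. Otherwise $\beta(z_{v'})\equiv1$ on $\mathcal B$.
4. If $\bar z_{v''}\le6$, move to $v''$. Otherwise $\beta(z_{v''})\equiv1$ on $\mathcal B$, and we stop.

At the final node, the bracket in (8) has slope at least $\lambda R_\ell$ throughout $\mathcal B$. This comes from the third term of (9) under rule 1, and from the second term under rules 2 and 4.

Since $\bar z_v\le6$, some $a^*\in s_v$ has $\bar w_{a^*}\le6$. This option is sensitive, and $w_{a^*}<7$ on $\mathcal B$. The required slope comes from (8) where $w_{a^*}>-10$, and from the penalty where $w_{a^*}<-10$.

(d) Replacing the scores of nodes $v>j$ by 0 changes no value of $\alpha$ or $\beta$ and no positive part in (6). It changes only the terms $P_v$ with $v>j$. The coefficient of such a term in $G_V$ contains the factor $\beta(z_{v-1})=0$. Indeed, if $v$ is not a leaf, then $v-1=v''$. If $v$ is a leaf, then $v-1$ is a left child and $v$ lies in the subtree of its right sibling. ■

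### 4.2 The Hard Game

Form disjoint *groups* of players, and assign each pair of options to one group. The strategies of a player are the options assigned to that player's group. Players outside the groups have no effect on $u$. We require that

$$\text{each group has at least }16\sum R_a\text{ players,}\tag{10}$$

where the sum has one term for each slot in which the group has options.

Let the *load* $x_a(y)$ be the number of players choosing option $a$. Put

$$\Lambda=\frac{14n}q,\qquad w_a(x)=\frac{x_a-\min(x_{\tilde a},\Lambda)}{R_a},\qquad u(y)=\frac{F(w(x(y)))}{36}.$$

Adding or removing a player at $a$ changes only $w_a$ and $w_{\tilde a}$, each by at most $1/R_a$. Lemma 8(b) therefore implies (2). For $f\in\Delta$, we use the reference vector $\bar w=w(\bar x)$, where $\bar x=E_{Y\sim f}\,x(Y)$.

**Lemma 9** *Choose all entries of all keys independently and uniformly. If an algorithm uses fewer than $V$ rounds, then its output satisfies $\bar z_V\le1$ with probability at least $1-V^2Qe^{-d/578}$.*

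**Proof:** Fix $x\ge0$ with $\sum_ax_a\le n$. In any slot, at most $q/14$ pairs contain a load exceeding $\Lambda$. Every other pair has $w_{\tilde a}=-w_a$, and hence $[w_a]+[w_{\tilde a}]\le0$. Thus the average of $[w_a]$ over the $2q$ options of the slot is at most $1/2$. Hoeffding's inequality, for variables with range 17, gives

$$P\{z_v(w(x))>1\}\le e^{-d/578}.\tag{11}$$

Consider an auxiliary run of the algorithm in which round $t$ is answered using $F_t$ in place of $F$. The queries of round $t$ are then independent of $s_t,\dots,s_V$, and the output is independent of $s_V$.

By (11) and a union bound, with the stated probability the output has $\bar z_V\le1$, and every query of every round $t$ has $z_v\le1$ for all $v\ge t$. On this event, Lemma 8(d) shows that all the answers were correct. The true run therefore coincides with the auxiliary run. ■

Call a pure profile $y$ *typical* for $f$ if

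$$|\min(w_a(x(y)),9)-\min(\bar w_a,9)|\le1/5\quad\text{for all }a.$$

**Lemma 10** *Suppose that $\bar w$ satisfies the hypothesis of Lemma 8(c), and that $Y\sim f$ is typical with probability at least $1-\lambda/1440$. Then the players of some group have average regret at least $\lambda/180$.*

**Proof:** We first show that the partner of a sensitive option is free. By the definition of $w$, we have $\bar w_a+\bar w_{\tilde a}\ge0$. If both options were sensitive, both coordinates would be at most 8, so neither could be at most $-9$. Both options would then belong to live keys. This is impossible, since their class has at most one live node and a key has one option per slot.

Take $a^*$ from Lemma 8(c), and let $\nu$ be the size of its group. For a sensitive option $a$,

$$\bar x_a-\bar x_{\tilde a}\le R_a\bar w_a\le8R_a,$$

and the left side is positive for at most one sensitive option per slot. By (10), the group's expected load on sensitive options exceeds its expected load on free options by at most $\nu/2$. Hence the expected number of its players on free options is at least $\nu/4$.

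At a typical profile, remove one of these players from a free option $a$, and then add the player to $a^*$. Each coordinate of $w$ moves by at most $2/R\le1/5$, so we remain in $\mathcal B$. The removal lowers only the free coordinate $w_a$. The addition raises $w_{a^*}$ by $1/R_{a^*}$, and can lower only the coordinate of its partner, which is free. By Lemma 8, $u$ increases by at least $\lambda/36$. At an atypical profile, the same move costs at most 1.

Player $i$ of the group may deviate by transferring to $a^*$ all the probability that $f^i$ places on free options. Thus

$$r^i(f)\ge\frac\lambda{36}P\{Y^i\text{ is free}\}-\frac{2\lambda}{1440}.$$

Averaging over the group gives at least $\lambda/144-\lambda/720=\lambda/180$. ■

### 4.3 Choice of Parameters

**Proof of Theorem 7:** Take $C=10^8$. We use throughout that $n$ is large and $\ln n\le L\le n^{1/20}$. Put

$$d=\lceil1800L\rceil,\qquad\sigma=\lceil6000L^2\rceil,\qquad W=\frac n{64\sigma}.$$

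We use three layouts, each with a parameter $K$.

- *Shared layout,* for $T_{\rm mix}$ and $T_{\rm pure}$ when $m\ge CL^2$. All players form one group, $q=\lfloor m/(2\sigma)\rfloor$, and $K=1$.
- *Binary layout,* for $T_{\rm mix}$ and $T_{\rm pure}$ when $m<CL^2$. Here $q=1$, each pair has its own group of $\lfloor n/\sigma\rfloor$ players, and $K=\sigma$.
- *Small-group layout,* for $T_{\max}$. Here $q=1$, each pair $\{a,\tilde a\}$ has its own group of $\lceil16R_a\rceil$ players, and $K=1$. In this case read $\theta$ as $C\varepsilon$.

Let $\lambda=800K\varepsilon$, so that $17\lambda\le\theta\le1/2$. For a sufficiently large absolute constant $C_1$, set

$$R=\begin{cases}10&\text{for }T_{\rm pure},\\ C_1(\sqrt{\Lambda L}+L)&\text{for }T_{\rm mix},\\ C_1L&\text{for }T_{\max}.\end{cases}$$

In all cases $R=O(\sqrt{nL})$, so $R\le W$. Finally, let

$$X=\frac W{23\lambda R}\ge1,\qquad D=\lfloor\log_\kappa X\rfloor.$$

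*The game is admissible.* Since $X\le n/\varepsilon$, we have $D\le L/\ln2$, and there are $(2D+1)d\le\sigma$ slots. Each player therefore has at most $m$ strategies, and there are at most $n$ options in all. By (5), $R_D\le2W$. This gives (10) in the first two layouts. In the third, (10) holds by definition, and the groups use at most $34\sigma W<n$ players.

*Profiles are typical.* For pure $f$ there is nothing to prove. For mixed $f$, fix an option $a$ whose group has size $\nu$, and let $A=\min(\nu,\Lambda+9R_a)$. For loads in $[0,\nu]$,

$$R_a\min(w_a,9)=\min\big\{\min(x_a,A)-\min(x_{\tilde a},A,\Lambda),\ 9R_a\big\}.$$

A profile is therefore typical if every capped load $\min(x_a,A)$ is within $R_a/10$ of $\min(\bar x_a,A)$.

Apply Proposition 2(c) with $t=R_a/10$. Its exponent $t^2/(2A+t)$ is at least $R_a^2/(100(2\Lambda+19R_a))$. In the small-group layout it is also at least $R_a/3500$. Our choices of $R$ make it at least $3L$. Hence

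$$P\{Y\text{ is not typical}\}\le2ne^{-3L}\le\frac{2\varepsilon}{n^2}\le\frac\lambda{1440}.\tag{12}$$

*At least $V$ rounds are needed.* Since $V\le2n/\varepsilon$, we have $V^2Qe^{-d/578}\le4e^{-L}<1/3$. By Lemmas 9 and 10, an algorithm with fewer than $V$ rounds leaves some group with average regret at least $\lambda/180$, with probability exceeding $2/3$.

In the first two layouts this group has at least $n/(2K)$ players, so $r(f)\ge\lambda/(360K)>2\varepsilon$. In the third layout, $\max_ir^i(f)>2\varepsilon$. The relevant expectation thus exceeds $\varepsilon$ for random keys, and therefore for some fixed keys.

*The size of $V$.* Since $\ln\kappa\le(1+17\lambda)\ln2$ and $17\lambda\le\theta\le1/2$,

$$V\ge2^D\ge\tfrac12X^{\ln2/\ln\kappa}\ge(X/4)^{1-\theta}.$$

Also $X=\Omega(n/(\varepsilon L^4R))$. For $T_{\rm pure}$ and $T_{\max}$ we have $R=O(L)$, so $X=\Omega(n/(\varepsilon L^5))$. For $T_{\rm mix}$ we have $q=\Omega(m/L^2)$ and $R=O(L^{3/2}\sqrt{n/m})$, so $X=\Omega(\sqrt{nm}/(\varepsilon L^{11/2}))$. For large $n$, raising the power of $L$ to 6 absorbs the constants. ■

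In the shared layout, the objective depends only on how many players choose each strategy. So when $m\ge CL^2$, the first two bounds hold even for objectives that treat the players as interchangeable, like vehicles with a common origin and destination.

## 5 Consequences for Optimization and Learning

### 5.1 Fictitious Play versus Coordinate Search

In this subsection and the next, $n^4\le Q\le n^c$ for a constant $c$, and $n\to\infty$.

**Corollary 11**

*(a) If $\sqrt{m/n}\le\varepsilon\le(\ln n)^{-3}$, then*

$$T_{\rm mix}=\tilde\Theta(\sqrt{nm}/\varepsilon),\qquad T_{\rm pure}=\tilde\Theta(n/\varepsilon),\qquad T_{\max}=\tilde\Theta(n/\varepsilon).$$

*(b) If $\varepsilon\le1/(2C)$ is fixed and $\ln^3n\le m\le n$, then*

$$T_{\rm mix}\ge(nm)^{(1-C\varepsilon)/2-o(1)},\qquad \min(T_{\rm pure},T_{\max})\ge n^{1-C\varepsilon-o(1)},$$

*while unmodified sampled fictitious play needs $O(\sqrt{nm\ln n})$ rounds.*

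**Proof:** In both cases $L=O(\ln n)$. In (a), $\theta=O(1/\ln n)$ and the bases in Theorem 7 are at most $n^2$, so the loss in the exponent costs only a constant factor. In (b), $m\ge CL^2$ for large $n$. The upper bounds are Proposition 1 and Theorems 4 and 6. ■

### 5.2 Quality of the Solution

Lambert, Epelman and Smith also use the algorithm to guide a search for a pure solution, with the value of an equilibrium as the benchmark. Such a solution need not itself be a local optimum, so the bound on $T_{\rm pure}$ does not apply to it. Let

$$u_\varepsilon=\min\{u(f):f\in\Delta,\ r(f)\le\varepsilon\}$$

be the value of the worst approximate equilibrium. For binary variables, fictitious play is also an optimal way of reaching this value, up to logarithmic factors.

**Theorem 12** *Let $m=2$ and $6/\sqrt n\le\varepsilon\le(\ln n)^{-3}$. The number of rounds needed in the worst case to find, with probability at least $2/3$, a point $y\in\mathcal Y$ with $u(y)\ge u_\varepsilon-1$ is $\tilde\Theta(\sqrt n/\varepsilon)$.*

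**Proof:** Apply Theorem 6 with accuracy $\varepsilon/4$. With probability at least $3/4$ its output has $r(f)\le\varepsilon$, and hence $u(f)\ge u_\varepsilon$. Since $u\le u(f)+n$, a sample $Y\sim f$ satisfies $u(Y)\ge u(f)-1$ with probability at least $1/(n+1)$. In one more round, take the best of $3(n+1)$ samples. The total failure probability is at most $1/4+e^{-3}<1/3$.

For the lower bound, use the binary layout with the parameters for $T_{\rm mix}$, so that $V=\tilde\Omega(\sqrt n/\varepsilon)$. After fewer than $V$ rounds, the output $y$ has $z_V\le1$ with probability exceeding $2/3$. In that case $u(y)\le dM_D/36$. It suffices to show that $u_\varepsilon>dM_D/36+1$.

Let $r(f)\le\varepsilon$. By Lemma 10 and (12), $\bar z_V>6$ and $\bar w_a>-21/2$ for every $a$. At a typical profile, therefore, $z_V\ge5.8$ and every $w_a\ge-10.7$. At most one option of each pair is penalized, so

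$$F\ge dM_D+4.8\,\lambda dR_D-0.7\,\lambda d\Big(R_D+2\sum_{\ell<D}R_\ell\Big).$$

By (5), $R_D\ge W/6\ge DR$ for large $n$. Since $H_\ell\ge2H_{\ell-1}$, we get

$$\sum_{\ell<D}R_\ell\le DR+H_{D-1}\le2R_D.$$

Consequently $F\ge dM_D+\lambda dR_D\ge dM_D+\sqrt n$ at typical profiles. By (12), atypical profiles lower the expectation of $u$ by at most 1. Thus $u(f)\ge(dM_D+\sqrt n)/36-1$, which suffices for large $n$. ■

### 5.3 Learning from Payoffs

Consider a game with individual payoffs $u^i:\mathcal Y\to[0,1]$ and an exact potential $u$, meaning that

$$u^i(a,y^{-i})-u^i(y)=u(a,y^{-i})-u(y).$$

Then $u$ satisfies (2) and determines the same regrets. A *play* selects one pure profile and reveals its $n$ payoffs.

**Corollary 13** *In every such game, players who observe only their own strategies and payoffs can achieve $E\,r(f_\tau)\le\varepsilon$, at a uniformly chosen iteration $\tau$, within $O(\sqrt n\,m^{5/2}/\varepsilon^5)$ plays. Conversely, let $\varepsilon\le1/(2C)$ be fixed, $m=\lceil\ln^3n\rceil$, and $n$ large. Then even a centralized procedure that sees all payoffs needs at least $n^{1/2-C\varepsilon}$ plays in the worst case to output $f$ with $E\,r(f)\le\varepsilon$.*

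**Proof:** Use steps 2 and 3 of the algorithm in Subsection 3.2, with $k=\lceil256m^2/\varepsilon^3\rceil$ fresh plays $Y\sim f_t$ per iteration. Player $i$ chooses $a^i$ to maximize, over $a$, the sample mean of $\mathbf 1\{Y^i=a\}u^i(Y)/f^i_t(a)$. This mean is unbiased for $u^i(a,f_t^{-i})$ and has variance at most $4m/(\varepsilon k)$.

Proposition 2(b), with $s=16m/(\varepsilon k)$, bounds the expected loss of $a^i$ by $\varepsilon/4$. Lemma 5 then gives the first claim, with $Tk$ plays.

For the converse, take a hard objective from Section 4 and set $u^i(y)=u(y)-\min_au(a,y^{-i})\in[0,1]$. A play of this potential game can be simulated by one round of $nm$ evaluations of $u$. Apply Theorem 7 with $Q=nm$. ■

## 6 Conclusions

We have shown that updating all players at once gives sampled fictitious play a provable advantage over coordinate search, with no structural assumption on the objective. For a sufficiently large polynomial number of evaluations per round and $\sqrt{m/n}\le\varepsilon\le(\ln n)^{-3}$, a variant of the algorithm reaches average regret $\varepsilon$ in the optimal number of rounds, up to logarithmic factors. In the same range, requiring a pure profile or small regret for every player removes the advantage for all algorithms.

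These results concern equilibria and their values, not global optima, and we have not tried to optimize the constants. Two regimes remain open. Our lower bounds for average regret do not cover the case in which both $m$ and $\varepsilon$ are fixed as $n$ grows. For $\varepsilon<\sqrt{m/n}$, we have not determined $T_{\rm mix}$ in general.

## Appendix

**Proof of Proposition 1**

In each round, evaluate the current point and all its unilateral changes. Make the best change if it gains more than $\varepsilon$, and stop otherwise. The range of $u$ is at most $n$, so there are at most $n/\varepsilon$ changes. The final point is pure, and all its regrets are at most $\varepsilon$. ■

**Proof of Proposition 2**

(a) Let $B_i=\sum_a\sqrt{f^i(a)g^i(a)}\in[0,1]$. For the product distributions, write

$$|f(y)-g(y)|=\big|\sqrt{f(y)}-\sqrt{g(y)}\big|\,\big(\sqrt{f(y)}+\sqrt{g(y)}\big).$$

By the Cauchy–Schwarz inequality, the squared total variation distance is at most

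$$1-\prod_iB_i^2\le2\sum_i(1-B_i)=h(f,g)^2.$$

(b) The chosen strategy $a$ has $\hat u(a)\ge\hat u(a^*)$, so its loss is at most $\xi_a$. The first bound follows from $E\max_a\xi_a\le(\sum_aE\xi_a^2)^{1/2}$.

In the second case, $\xi_a$ is a centered mean of $k$ independent variables in $[-1,1]$. Hoeffding's lemma gives $Ee^{t\xi_a}\le e^{t^2/(2k)}$. Hence $E\max_a\xi_a\le(\ln m)/t+t/(2k)$ for all $t>0$. Take $t=\sqrt{2k\ln m}$.

(c) If $EX\le A$, then $X$ has variance at most $A$, and the claim follows from Bernstein's inequality. If $EX>A$, the event in question is $\{X<A-t\}$. Lowering the success probabilities until the mean equals $A$ can only make this event more likely, which reduces the claim to the first case. ■
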